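# An Inverse Theorem for Algorithm-dependent Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm-dependent Rademacher complexity (ARC) controls generalization error, and it is small for algorithms whose output is essentially determined by a few training examples and a few bits. We prove the converse. For every algorithm, distribution and bounded loss, the typical-sample version of ARC equals, up to universal constants, the normalized area under a *compression profile*. The profile counts how many examples must be kept, and how much the redrawing of the others must be biased, for retraining to reproduce the original losses at a given resolution. It follows that (i) an algorithm with ARC at most $\alpha$ is within mean squared distance $O(\alpha+n\alpha^2/k)$ of a compression scheme of expected size $O(k)$, which reconstructs by running the algorithm itself; (ii) up to vanishing perturbations, ARC, conditional mutual information, evaluated conditional mutual information and sample compression give vanishing bounds for exactly the same algorithms; and (iii) uniform stability leaves this class at the rate $n^{-1/2}$. The main tool is a resampling inequality for Hilbert-valued functions of independent variables, with absolute constants.

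## 1 Introduction

A learning algorithm generalizes when its empirical risk on the training sample is close to its risk on new data. Bounds that hold uniformly over the parameter space are often vacuous, so much recent work uses quantities that depend on the algorithm. Two such quantities start from a supersample of $2n$ points, out of which random signs select the $n$ training points. The *conditional mutual information* (CMI) of Steinke and Zakynthinou (2020) measures what the output reveals about the signs. The *algorithm-dependent Rademacher complexity* (ARC) of Sachs, van Erven, Hodgkinson, Khanna and Şimşekli (2023) measures the richness of the set of outputs as the signs vary. For losses in $[0,1]$, the expected generalization error is at most

$$\sqrt{2\,\mathrm{CMI}/n}\qquad\text{and at most}\qquad 2\,\mathrm{ARC}. \tag{1}$$

Sachs et al. bound ARC for contractive stochastic gradient descent (SGD), compression schemes, VC classes, and output sets of small fractal dimension. In the first three cases, the output visibly has a short approximate description. The definition of ARC asks for no such description. It only asks that $2^n$ heavily overlapping samples lead to a simple set of outputs, and this set may depend on all $2n$ points. It is therefore unclear which algorithms the method can reach. Sachs et al. also leave open how it compares with CMI and with algorithmic stability. Each of these questions calls for a converse: what does small ARC say about an algorithm?

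Converses to the compression bound of Littlestone and Warmuth (1986) are known for hypothesis *classes*. VC classes admit compression schemes (Moran and Yehudayoff, 2016), which can be taken of near-quadratic size (Cai et al., 2026) or proper (Chernikov, 2026). There are extensions to other losses (David et al., 2016; Hanneke et al., 2019). These results construct a new learner that fits the sample. They do not describe the predictor returned by an arbitrary given algorithm.

For a given algorithm, small *unconditional* information yields a short randomized description (Dwork et al., 2015; Li and El Gamal, 2018), but that information can be infinite even when the output is a single training point. Chained and lossy information bounds (Asadi et al., 2018; Sefidgaran et al., 2022) go in the forward direction, from compressibility to generalization.

**Contributions.** We characterize the algorithms to which ARC applies.

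- We define a compression profile $K(\epsilon)$, which involves neither a supersample nor random signs, and prove in Theorem 4 that
$$\frac1n\int_0^\infty K(\epsilon)\,d\epsilon\;\asymp\;\mathrm{tARC}\;\le\;\mathrm{ARC}. \tag{2}$$
Here tARC is the typical-sample version of ARC, which may replace it in (1). The constants are universal, and there are no logarithmic factors.
- The key step is Lemma 5. Informally, suppose that redrawing half of the data leaves a Hilbert-valued statistic nearly unchanged with probability $e^{-k}$. Then so does redrawing all but $O(k)$ points, with probability $e^{-O(k)}$.
- In Section 4 we draw four conclusions.
  - Every algorithm with small ARC is close to a compression scheme (Section 4.1).
  - ARC and CMI have the same scope once small perturbations of the algorithm are allowed (Section 4.2).
  - Covering bounds for the output set, including those of fractal type, yield compression in parameter space (Section 4.3).
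  - The worst-case tARC of a $\beta$-uniformly stable algorithm has order $\min\{1,\beta\sqrt n\}$ (Section 4.4).

The longer proofs are in the appendix.

## 2 Preliminaries

**Setting.** Let $\mathcal D$ be a distribution on a standard Borel space $\mathcal Z$, let $n\ge2$, and let $S\sim\mathcal D^n$. The loss $\ell:\Theta\times\mathcal Z\to[0,1]$ and the deterministic algorithm $\mathcal A:\mathcal Z^n\to\Theta$ are measurable. We write $f_s=\ell(\mathcal A(s),\cdot)$ for the loss function of the model trained on $s$. The distance from $\mathcal A$ to a possibly randomized algorithm $\mathcal B$ counts both test and training points:

$$\mathrm{dist}(\mathcal A,\mathcal B)^2=\mathbb E\Big[\big(f_S(Z)-\ell(\mathcal B(S),Z)\big)^2+\frac1n\sum_{i=1}^n\big(f_S(S_i)-\ell(\mathcal B(S),S_i)\big)^2\Big],$$

where $Z\sim\mathcal D$ is independent. Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change.

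**Rademacher complexity.** The supersample $U=(Z_i^-,Z_i^+)_{i\le n}$ consists of $2n$ independent draws from $\mathcal D$. For $\sigma\in\{\pm1\}^n$, put $S_\sigma=(Z_i^{\sigma_i})_{i\le n}$, and let $\hat\Theta^n=\{\mathcal A(S_\sigma):\sigma\in\{\pm1\}^n\}$. With $\tau$ an independent uniform sign vector, the expected ARC is

$$\mathrm{ARC}(\mathcal A)=\mathbb E\max_\sigma\frac1n\sum_{i=1}^n\tau_i\,f_{S_\sigma}(Z_i^+).$$

**Information.** For $\sigma$ uniform and independent of $U$, let $\mathrm{CMI}(\mathcal B)=I(\sigma;\mathcal B(S_\sigma)\mid U)$. The evaluated version $\mathrm{eCMI}(\mathcal B)\le \mathrm{CMI}(\mathcal B)$ replaces the output by its $2n$ losses on $U$ (Steinke and Zakynthinou, 2020). We repeatedly use the Donsker–Varadhan inequality

$$\mathbb E_P[h]\le \mathrm{KL}(P\|Q)+\log\mathbb E_Q[e^h]. \tag{DV}$$

We also use subadditivity: $I(X;Y_1,Y_2)\le I(X;Y_1)+I(X;Y_2)$ when $Y_1,Y_2$ are conditionally independent given $X$.

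**Truncated distances.** Let $\psi_\epsilon(a)=\min\{1,a^2/\epsilon^2\}$ and, for a vector $x$, let $\Psi_\epsilon(x)=\sum_i\psi_\epsilon(x_i)$. This is a soft count of the entries that exceed $\epsilon$ in absolute value. We have

$$\psi_\epsilon(a+b)\le2\psi_\epsilon(a)+2\psi_\epsilon(b),\qquad\int_0^\infty\psi_\epsilon(a)\,d\epsilon=2|a|. \tag{3}$$

## 3 Algorithm-dependent Rademacher Complexity via Retraining

In the definition of ARC, each $\tau$ is answered by some $\sigma=\pi(\tau)$, and the map $\pi$ may use only very unlikely samples. Requiring $\pi$ to be a bijection gives every sample its natural weight.

**Definition 1.** The *typical ARC* is

$$\mathrm{tARC}(\mathcal A)=\mathbb E_U\max_{\pi}\,\mathbb E_\tau\Big[\frac1n\sum_{i=1}^n\tau_i\,f_{S_{\pi(\tau)}}(Z_i^+)\Big],$$

where $\pi$ ranges over the bijections of $\{\pm1\}^n$.

Clearly $\mathrm{tARC}\le\mathrm{ARC}$. The choices $\pi(\tau)=\mp\tau$ give plus and minus one half of the expected generalization error. So this error is at most $2\,\mathrm{tARC}$ in absolute value.

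We compare tARC with the cost of reproducing the output from data that are almost entirely new.

**Definition 2.** A *retraining* is a random triple $(S,J,S')$, with $S\sim\mathcal D^n$ and $J\subseteq[n]$, such that $S'_J=S_J$ and $(S',J,S)$ has the same law as $(S,J,S')$. Its cost is

$$\mathrm{cost}=\mathbb E|J|+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(S'_{J^c}\mid S,J)\,\big\|\,\mathcal D^{J^c}\big).$$

The first term counts the examples that are kept. The second measures how far the other examples are from fresh draws. Section 4.1 converts it into side information.

**Definition 3.** Define the test and training discrepancies at resolution $\epsilon$ by

$$d_\epsilon(s,s')=n\,\mathbb E_Z\,\psi_\epsilon\big(f_s(Z)-f_{s'}(Z)\big),\qquad\hat d_\epsilon(s,s')=\sum_{i=1}^n\psi_\epsilon\big(f_s(s_i)-f_{s'}(s_i)\big).$$

The *compression profile* of $\mathcal A$ is the nonincreasing function

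$$K(\epsilon)=\inf_{\text{retrainings}}\big\{\mathrm{cost}+\mathbb E\,d_\epsilon(S,S')+\mathbb E\,\hat d_\epsilon(S,S')\big\}.$$

**Theorem 4 (Inverse theorem).** For every $n\ge2$, $\mathcal D$, $\ell$ and $\mathcal A$,

$$c\,\mathrm{tARC}(\mathcal A)\le\frac1n\int_0^\infty K(\epsilon)\,d\epsilon\le C\,\mathrm{tARC}(\mathcal A)\le C\,\mathrm{ARC}(\mathcal A).$$

The first inequality cannot hold for ARC itself. Suppose each example consists of a fair coin and an independent continuous identifier. Let $f_s$ be the indicator of the sample $s$ if at least two thirds of its coins show heads, and let $f_s=0$ otherwise. Then tARC is exponentially small. However, $\sigma$ can select heads in every mixed pair and follow $\tau$ in the other pairs, so $\mathrm{ARC}\ge1/4-o(1)$.

The main work is in the second inequality of Theorem 4. It rests on the following result, proved in Appendix A. Let $\mathsf N$ be the joint law of a sample from $\mathcal D^n$ and a copy in which each point is independently redrawn with probability $1/2$.

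**Lemma 5 (Key resampling lemma).** Let $F$ be a bounded measurable map from $\mathcal Z^n$ to a separable Hilbert space. Suppose that some pair $(X,Y)$, with both marginals equal to $\mathcal D^n$, satisfies

$$4\,\mathrm{KL}\big(\mathrm{Law}(X,Y)\,\|\,\mathsf N\big)+\mathbb E\|F(X)-F(Y)\|^2<k.$$

Then there is a retraining of cost at most $k$ with $\mathbb E\|F(S)-F(S')\|^2\le72k$.

When distinct values of $F$ are very far apart, this is a small-set expansion statement of the kind obtained from global hypercontractivity (Keevash et al., 2021; Keller et al., 2023). A general $F$ has no useful level sets. We therefore observe it through Gaussian noise and decompose the posterior into pieces that fix few coordinates. The set $J$ then depends on the noise, and a union bound over $J$ would lose a logarithmic factor. We avoid this loss with a square function estimate and a second, independent observation.

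### 3.1 Consequences

**One resolution at a time.** Let $P$ be a finitely supported law on $[0,1]^m$ and let $x\sim P$. Define

$$b(P)=\sup\mathbb E\langle\tau,x\rangle,\qquad\varphi_P(\epsilon)=\inf\big\{I(x;\hat x)+\mathbb E\Psi_\epsilon(x-\hat x)\big\}.$$

The supremum is over couplings of $x$ with a uniform sign vector $\tau$. The infimum is over random vectors $\hat x$, which we may clip to $[0,1]^m$.

Let $P_U$ be the law of $(f_{S_\sigma}(Z_i^+))_{i\le n}$ given $U$, and put $\rho(\epsilon)=\mathbb E\,\varphi_{P_U}(\epsilon)$. Thus $\rho$ is the price of describing the losses to someone who knows the whole supersample. The next two results, proved in Appendix B, show that this knowledge saves only a constant factor.

**Lemma 6.** If $(J,S')$ is generated from $S=S_\sigma$ by a retraining, then $I(\sigma;J,S'\mid U)\le\mathrm{cost}$.

**Proposition 7.** For every $\epsilon>0$, we have $\rho(\epsilon)\le K(\epsilon)\le C\rho(\epsilon)$.

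**Summing over resolutions.** The remaining ingredient is a rate–distortion form of the Bernoulli theorem of Bednorz and Latała (2014). Statements of this kind are due to Liu (2025) and Liu and Zadik (2026), and we claim no novelty for it. Appendix C derives the version we need.

**Lemma 8.** For every finitely supported $P$ on $[0,1]^m$, we have $c\,b(P)\le\int_0^\infty\varphi_P(\epsilon)\,d\epsilon\le C\,b(P)$.

*Proof of Theorem 4.* By Birkhoff's theorem, every coupling of two uniform sign vectors is a mixture of bijections. Hence $n\,\mathrm{tARC}(\mathcal A)=\mathbb E\,b(P_U)$. Apply Lemma 8 to $P_U$, average over $U$, and use Proposition 7. ∎

**Trading cost against accuracy.** A retraining defines the randomized algorithm $\mathcal B(S)=\mathcal A(S')$. Its output has the same distribution as that of $\mathcal A$.

**Proposition 9.** Let $\alpha,k>0$ and suppose $\mathrm{tARC}(\mathcal A)\le\alpha$. Then some retraining of cost at most $k$ satisfies

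$$\mathrm{dist}(\mathcal A,\mathcal B)^2\le C\Big(\alpha+\frac{n\alpha^2}{k}\Big). \tag{4}$$

*Proof.* Since $K$ is nonincreasing, Theorem 4 gives $K(\epsilon)<C_0n\alpha/\epsilon$ for a universal $C_0$. For $\epsilon\ge1$ the truncation in $\psi_\epsilon$ is inactive. Some retraining therefore satisfies
$$\mathrm{cost}+n\,\mathrm{dist}(\mathcal A,\mathcal B)^2/\epsilon^2\le C_0n\alpha/\epsilon.$$
Take $\epsilon=\max\{1,C_0n\alpha/k\}$. ∎

**Randomized algorithms.** As in Sachs et al. (2023), a randomized $\mathcal A$ is covered by applying the results for each value of its seed.

## 4 Applications: the structure of algorithms with small ARC

We first turn a retraining into an ordinary compression scheme. We then compare ARC with CMI, with covering numbers, and with stability.

### 4.1 Compression schemes

Here a compression scheme maps $S$ to a set $J\subseteq[n]$ and a positive integer $M$, and computes its output from $(J,S_J,M)$. Its size is $|J|+\log M$.

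**Theorem 10.** Let $\alpha>0$ and $k\ge1$, and suppose $\mathrm{tARC}(\mathcal A)\le\alpha$. There are fixed samples $s^{(1)},s^{(2)},\ldots\in\mathcal Z^n$ and a deterministic map $S\mapsto(J,M)$, with $\mathbb E[|J|+\log M]\le6k$, such that

$$\mathcal B(S)=\mathcal A\big(S_J,\;s^{(M)}_{J^c}\big)$$

satisfies (4).

In particular, suppose $\mathrm{ARC}\le\sqrt{d/n}$. Then for every $1\le k\le\sqrt{nd}$, the algorithm can be reproduced with mean squared error $O(d/k)$ from an expected $O(k)$ examples and bits.

*Proof.* We use the Poisson functional representation (Li and El Gamal, 2018, proof of Theorem 1). Given laws $P\ll Q$ and independent $Y_1,Y_2,\ldots\sim Q$, it uses auxiliary randomness to select an index $M$ with $Y_M\sim P$ and $\mathbb E\log M\le\mathrm{KL}(P\|Q)+2$.

Take the retraining from Proposition 9 and draw $s^{(1)},s^{(2)},\ldots$ independently from $\mathcal D^n$. Draw $J$ given $S$. Apply the representation with $Y_j=s^{(j)}_{J^c}$ and $P=\mathrm{Law}(S'_{J^c}\mid S,J)$. The resulting scheme satisfies (4) and has expected size at most $k+2\le3k$.

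Now divide the size and the squared error by their respective bounds, and add them. The sum has expectation at most $2$. Hence its conditional expectation is at most $2$ for some value of the samples $s^{(j)}$ and the auxiliary randomness. Fix that value. ∎

**Remark 11.** The reconstruction must be allowed to depend on $\mathcal D$. Let $r=\lceil n/3\rceil-1$. Let $\Theta$ consist of the polynomials of degree at most $r$ over $\mathbb F_q$ and a symbol $\bot$. Examples are triples $z=(a,b,w)\in\mathbb F_q^2\times\{0,1\}^\Theta$, and $\ell(\theta,z)=w_\theta$. Let $\mathcal A$ return the polynomial through all $(a_i,b_i)$ if it exists and the $a_i$ are distinct, and $\bot$ otherwise.

Three different output polynomials would require at least $3n-3r>2n$ points. So $|\hat\Theta^n|\le3$ always, and $\mathrm{ARC}=O(n^{-1/2})$ for every distribution. Now choose a polynomial $p$ uniformly, take $a,w$ independent and uniform, and set $b=p(a)$. Given all $(a_i,w_i)$, a fixed scheme with $|J|\le r$ and $M\le M_0$ has at most $2^nq^rM_0$ possible outputs, while $p$ has $q^{r+1}$ possible values. As $q\to\infty$, its squared distance from $\mathcal A$ is therefore at least $1/2-o(1)$ for some $p$.

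### 4.2 Comparison with conditional mutual information

**Theorem 12.** Let $\alpha,k>0$.

1. For every $\mathcal B$, we have $\mathrm{tARC}(\mathcal A)\le\mathrm{dist}(\mathcal A,\mathcal B)+\sqrt{2\,\mathrm{eCMI}(\mathcal B)/n}$.
2. If $\mathrm{tARC}(\mathcal A)\le\alpha$, then some $\mathcal B$ with $\mathrm{CMI}(\mathcal B)\le k$ satisfies (4).
3. If $\mathrm{eCMI}(\mathcal A)\le k$, then some $\mathcal B$ has $\mathrm{CMI}(\mathcal B)\le Ck$ and $\mathrm{dist}(\mathcal A,\mathcal B)^2\le Ck/n$.

*Proof.* For part 1, let $\pi$ be the optimal bijection and put $\sigma=\pi(\tau)$, which is uniform and independent of $U$. Let $y=(\ell(\mathcal B(S_\sigma),Z_i^+))_{i\le n}$. By Cauchy–Schwarz,

$$\mathrm{tARC}(\mathcal A)\le\mathrm{dist}(\mathcal A,\mathcal B)+\tfrac1n\mathbb E\langle\tau,y\rangle. \tag{5}$$

Since $I(\tau;y\mid U)\le\mathrm{eCMI}(\mathcal B)$, (DV) gives $\lambda\mathbb E\langle\tau,y\rangle\le\mathrm{eCMI}(\mathcal B)+\lambda^2n/2$. Optimize over $\lambda>0$.

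Part 2 is Proposition 9 combined with Lemma 6. For part 3, the choice $\hat x=x$ gives $\rho(1)\le\mathrm{eCMI}(\mathcal A)$. Apply Proposition 7 at $\epsilon=1$, and then Lemma 6. ∎

**Theorem 13.** Let $\mathcal A_n$ be a sequence of algorithms, where the distribution and the loss may also depend on $n$. Then $\mathrm{tARC}(\mathcal A_n)\to0$ is equivalent to each of the following statements. There are algorithms $\mathcal B_n$ with $\mathrm{dist}(\mathcal A_n,\mathcal B_n)\to0$ such that

- (a) $\mathcal B_n$ is a deterministic compression scheme of maximal size $o(n)$;
- (b) $\mathcal B_n$ is deterministic and $\mathrm{ARC}(\mathcal B_n)\to0$;
- (c) $\mathrm{CMI}(\mathcal B_n)=o(n)$;
- (d) $\mathrm{eCMI}(\mathcal B_n)=o(n)$.

*Proof.* Suppose $\mathrm{tARC}(\mathcal A_n)\to0$. Apply Theorem 10 with $\alpha=\max\{\mathrm{tARC}(\mathcal A_n),1/n\}$ and $k=n\alpha$. Replace $(J,M)$ by $(\emptyset,1)$ whenever the size exceeds $n\sqrt\alpha$. This happens with probability at most $6\sqrt\alpha$, so (a) holds.

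A scheme of size $o(n)$ has $e^{o(n)}$ outputs on any supersample. Hence (a) implies (b) by Massart's lemma, and (a) implies (c) by the entropy bound. Clearly (c) implies (d). Finally, (b) implies $\mathrm{tARC}(\mathcal A_n)\to0$ by (5), and so does (d) by Theorem 12. ∎

### 4.3 Covering numbers and SGD

Sachs et al. derive their fractal bounds from the covering number $\mathrm{Cov}(\hat\Theta^n,r)$ at radius $r$. Lemma 5 gives this quantity an operational meaning.

**Theorem 14.** Let $\Theta$ be a bounded subset of a separable Hilbert space, and suppose $\mathbb E\log\mathrm{Cov}(\hat\Theta^n,r)<h$. Then some retraining of cost at most $8h$ satisfies $\mathbb E\|\mathcal A(S)-\mathcal A(S')\|^2\le(24r)^2$.

*Proof.* Given $U$, partition $\{\pm1\}^n$ into at most $\mathrm{Cov}(\hat\Theta^n,r)$ cells, on each of which the outputs have diameter at most $2r$. Let $\sigma'$ be uniform on the cell of $\sigma$. Then $\sigma'$ is uniform given $U$, and $I(\sigma;\sigma'\mid U)<h$.

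For independent signs, $(S_\sigma,S_{\sigma'})$ would have law $\mathsf N$. Its actual law therefore has divergence less than $h$ from $\mathsf N$. Apply Lemma 5 with $F=\sqrt h\,\mathcal A/r$ and $k=8h$. ∎

An output set with covering number $r^{-D}$ thus comes from an algorithm that can be reproduced to accuracy $O(r)$ at cost $O(D\log(1/r))$, whatever the ambient dimension.

Contractive SGD illustrates the other direction of Theorem 4. Fix the index sequence. Suppose that each update is a $\gamma$-contraction, that $\Theta$ has diameter $R$, and that $\ell$ is $L$-Lipschitz in $\theta$. Keeping the examples used in the last $j$ steps gives
$$K(\epsilon)\le j+2nL^2R^2\gamma^{2j}/\epsilon^2.$$
Take the least $j\ge0$ with $\epsilon_0\gamma^j\le\epsilon$. Then $\int_0^\infty K\le\epsilon_0/(1-\gamma)+4nL^2R^2/\epsilon_0$. Optimizing over $\epsilon_0$ gives $\mathrm{tARC}\le CLR/\sqrt{n(1-\gamma)}$.

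### 4.4 Uniform stability

An algorithm is $\beta$-uniformly stable if $\sup_z|f_s(z)-f_{s'}(z)|\le\beta$ whenever $s$ and $s'$ differ in one point. Its expected generalization error is then at most $\beta$ (Bousquet and Elisseeff, 2002).

**Theorem 15.** Every $\beta$-uniformly stable algorithm has $\mathrm{tARC}\le\beta\sqrt n/2$. For every $\beta\le n^{-1/2}$, there is a learning problem and a $\beta$-uniformly stable algorithm with $\mathrm{tARC}\ge c\beta\sqrt n$.

*Proof.* Given $U$, each $x_i=f_{S_\sigma}(Z_i^+)$ has variance at most $n\beta^2/4$ by the Efron–Stein inequality. Since $\mathbb E[\tau_ix_i\mid U]\le\mathrm{Var}(x_i\mid U)^{1/2}$, the first claim follows.

By scaling the loss, it suffices to prove the second claim for $\beta=n^{-1/2}$. Let $z=(b,a)$ be uniform on $\{\pm1\}\times\{\pm1\}^n$, and set
$$\mathcal A(S)=(b_1,\ldots,b_n),\qquad\ell(\theta,z)=\tfrac12+\tfrac12\sin\big(\langle\theta,a\rangle/\sqrt n\big).$$
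This algorithm is $n^{-1/2}$-uniformly stable. Moreover, $\mathbb E[a_i\ell(\theta,Z)]=\lambda\theta_i$, where
$$\lambda=\tfrac12\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})\ge\frac1{5\sqrt n}.$$
Bessel's inequality gives $d_1(S,S')\ge4H/25$, where $H$ is the Hamming distance between $\mathcal A(S)$ and $\mathcal A(S')$.

If $S'_{J^c}$ were fresh, then $e^{-H}$ would have conditional mean $((1+e^{-1})/2)^{n-|J|}\le e^{-(n-|J|)/3}$. By (DV), every retraining therefore satisfies $\mathbb EH+\mathrm{cost}\ge n/3$. Hence $\int_0^\infty K\ge K(1)\ge4n/75$, and Theorem 4 applies. ∎

By Theorem 13, this algorithm generalizes at rate $n^{-1/2}$ but cannot be approximated by algorithms with vanishing ARC, sublinear eCMI, or sublinear compression size.

## 5 Conclusion and Future Work

On typical samples, the algorithm-dependent Rademacher complexity is a measure of approximate sample compression, summed over resolutions. This identifies the algorithms that it can certify. It also shows that CMI reaches the same algorithms up to small perturbations, and that uniform stability can apply when neither does.

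Two questions remain. Our proof of Lemma 5 uses Hilbert space geometry, and we do not know whether the lemma holds for arbitrary metrics. Our constructions are also existential. It would be useful to know for which training procedures the retained examples can be found efficiently.

## Appendix A. Proof of the key resampling lemma

Until the last step, $\mathcal Z$ is finite and $\mu=\mathcal D^n$ has full support. A *partial assignment* is a pair $v=(J,z_J)$, and $|v|=|J|$. We write $\mu_v$ for $\mu$ conditioned on $x_J=z_J$, and $\mu_v(u)$ for the mean of $u$ under this law.

Let $E_i$ average over coordinate $i$. The Efron–Stein components of a function $u$ are
$$u_A=\prod_{i\in A}(\mathrm{Id}-E_i)\prod_{i\notin A}E_i\;u,\qquad A\subseteq[n].$$
They are orthogonal and sum to $u$. Each $u_A$ depends only on $x_A$ and has mean zero in each of these coordinates. The Markov operator of $\mathsf N$ is $Tu=\sum_A2^{-|A|}u_A$.

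### A.1 Three auxiliary lemmas

The first lemma is a weighted variant of global hypercontractivity (Keevash et al., 2021; Keller et al., 2023).

**Lemma 16.** If $G\ge0$ and $\mu_v(G)\le4^{|v|}$ for all $v$, then $\mu\big(\sqrt G\,(Tu)^2\big)\le\mu(u^2)$ for every real function $u$.

*Proof.* Expand
$$(Tu)^2=\sum_I4^{-|I|}\sum_{A,B}2^{-|A|-|B|}\,u_{I\cup A}\,u_{I\cup B},$$
where $A,B$ range over disjoint subsets of $I^c$.

Fix $I$ and $x_I$, and regard all functions as functions of $x_{I^c}$. Let $a_A$ be the $L^2$ norm of $u_{I\cup A}$. Let $g_H$ be the $L^2$ norm of the Efron–Stein component of $\sqrt G$ indexed by $H\subseteq I^c$. By assumption, $\sum_Hg_H^2\le4^{|I|}$.

The product $u_{I\cup A}u_{I\cup B}$ depends only on $x_{A\cup B}$, has mean zero in each of these coordinates, and has norm $a_Aa_B$. Its inner product with $\sqrt G$ is thus at most $g_{A\cup B}a_Aa_B$. Each $H$ splits into a pair $(A,B)$ in $2^{|H|}$ ways, so Cauchy–Schwarz gives
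$$\sum_{A,B}2^{-|A|-|B|}g_{A\cup B}\,a_Aa_B\le\Big(\sum_Hg_H^2\Big)^{1/2}\sum_A2^{-|A|}a_A^2\le2^{|I|}\sum_A2^{-|A|}a_A^2.$$
Average over $x_I$, multiply by $4^{-|I|}$, and sum over $I$. The result is
$$\sum_I\sum_{A\subseteq I^c}2^{-|I\cup A|}\mu(u_{I\cup A}^2)=\mu(u^2).\qquad∎$$

The second lemma splits a law into pieces that fix a few coordinates and are nearly product on the rest. Decompositions of this type are familiar from communication complexity (Göös et al., 2016).

**Lemma 17.** Let $X$ have a positive density $p$ with respect to $\mu$. There is a random partial assignment $V=(J,X_J)$ such that
$$(\log4)\,\mathbb E|J|+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid V)\,\|\,\mu_V\big)\le4\,\mathbb E\log\frac{\sqrt p\,(X)}{(T\sqrt p)(X)}.$$

*Proof.* Put $e_v=4^{-|v|}d\mu_v/d\mu$. Choose a probability vector $\nu$ on partial assignments that maximizes $\mathbb E\log q(X)$, where $q=\sum_v\nu_ve_v$. Since $e_\emptyset=1$, the maximum is finite and $q>0$.

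The first-order conditions give $\mathbb E[e_v(X)/q(X)]\le1$ for every $v$. These numbers have $\nu$-average one, so equality holds when $\nu_v>0$. In particular, $G=p/q$ satisfies $\mu_v(G)\le4^{|v|}$ for every $v$.

Given $X=x$, choose $V=v$ with probability $\nu_ve_v(x)/q(x)$. Then $V\sim\nu$, and $X$ given $V=v$ has density $4^{-|v|}G$ with respect to $\mu_v$. The left side of the claim therefore equals $\mathbb E\log G(X)$.

Lemma 16 with $u=\sqrt p$ gives
$$\mathbb E\left[\sqrt{G(X)}\;\frac{(T\sqrt p)(X)^2}{p(X)}\right]\le1.$$
Jensen's inequality completes the proof. ∎

The third lemma replaces a union bound over $J$. It was suggested by the second moment argument of Mossel et al. (2022).

**Lemma 18.** Let $u$ take values in a Hilbert space, and put $\Sigma_u(x)=\sum_A\|u_A(x)\|^2$.

1. If $x$ extends $v$, then $\|\mu_v(u)\|^2\le2^{|v|}\Sigma_u(x)$.
2. If $\|u(x)\|\le1$ for all $x$, then $\mu_v(\Sigma_u)\le5^{|v|}$ for every $v$.

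*Proof.* Let $v=(J,z_J)$. Part 1 follows from $\mu_v(u)=\sum_{A\subseteq J}u_A(x)$ and Cauchy–Schwarz.

For part 2, let $B\subseteq J$ and $u^B=\prod_{i\in B}(\mathrm{Id}-E_i)\prod_{i\in J\setminus B}E_i\,u$. This function has norm at most $2^{|B|}$ everywhere. With $x_J$ fixed, its Efron–Stein components in the remaining variables are the $u_A$ with $A\cap J=B$. Hence
$$\mu_v(\Sigma_u)=\sum_{B\subseteq J}\mu_v(\|u^B\|^2)\le\sum_{B\subseteq J}4^{|B|}=5^{|J|}.\qquad∎$$

### A.2 Proof of Lemma 5

Write $\kappa=\mathrm{KL}(\mathrm{Law}(X,Y)\|\mathsf N)$ and $\mathcal E=4\kappa+\mathbb E\|F(X)-F(Y)\|^2$. Since $\mathcal Z$ is finite, we may take $F$ to be $\mathbb R^d$-valued.

**Step 1: constructing the retraining.** Let $W=F(X)+\xi$, where $\xi$ is a standard Gaussian vector independent of $(X,Y)$. Given $W=w$, the sample $X$ has density $p_w(x)\propto\exp(-\|w-F(x)\|^2/2)$ with respect to $\mu$. Applying (DV) to the law of $Y$ given $(X,W)$ yields
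$$\mathbb E\log\frac{\sqrt{p_W}(X)}{(T\sqrt{p_W})(X)}\le\kappa+\frac12\mathbb E\log\frac{p_W(X)}{p_W(Y)}=\kappa+\frac14\mathbb E\|F(X)-F(Y)\|^2.$$
Apply Lemma 17 to each $p_w$. To make the choice measurable in $w$, take the maximizer $\nu$ of least Euclidean norm. We obtain $V=(J,X_J)$ with

$$(\log4)\,\mathbb E|J|+R\le\mathcal E,\qquad R:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid W,V)\,\|\,\mu_V\big). \tag{6}$$

Let $X'$ be a conditionally independent copy of $X$ given $(W,V)$. Then $(X,J,X')$ is a retraining. By convexity of KL, its cost is at most $\mathbb E|J|+R\le\mathcal E$. It remains to bound $\delta^2=\mathbb E\|F(X)-F(X')\|^2$.

**Step 2: expressing the error through the noise.** The pairs $(X',W)$ and $(X,W)$ have the same law. Hence $W-F(X')=\xi+F(X)-F(X')$ has the same second moment as $\xi$. Expanding the square and using $\mathbb E\langle\xi,F(X)\rangle=0$, we get

$$\delta^2=2\,\mathbb E\langle\xi,F(X')\rangle. \tag{7}$$

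Generate a second pair $(W_0,V_0)$ from $X$ by the same rule, conditionally independently of $(\xi,V,X')$. Then $\xi$ is independent of $(X,W_0,V_0)$. Put $\bar F=\mathbb E[F(X)\mid W_0,V_0]$. We have $\mathbb E\|F(X)-\bar F\|^2=\delta^2/2$, and therefore
$$\mathbb E\|F(X')-\bar F\|^2\le(1+2^{-1/2})^2\delta^2\le3\delta^2.$$
With $a=1/12$, define the random function
$$\phi(y)=\exp\big(a\langle\xi,F(y)-\bar F\rangle-a^2\|F(y)-\bar F\|^2\big).$$
By (7) and $\mathbb E\langle\xi,\bar F\rangle=0$,

$$\mathbb E\log\phi(X')\ge\frac a2\delta^2-3a^2\delta^2=\frac{\delta^2}{48}. \tag{8}$$

**Step 3: bounding the same quantity from above.** Given $(X,\xi,V,W_0,V_0)$, the function $\phi$ is fixed and $X'$ has law $\mathrm{Law}(X\mid W,V)$. By (DV) and part 1 of Lemma 18,

$$\mathbb E\log\phi(X')\le R+\mathbb E\log\mu_V(\phi)\le R+\frac{\log2}2\,\mathbb E|J|+\frac12\,\mathbb E\log\Sigma_\phi(X). \tag{9}$$

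The last term no longer involves $J$.

Now fix $(W_0,V_0)$. For every $y$, we have $\mathbb E_\xi[\phi(y)^2]=1$. So $y\mapsto\phi(y)$ is a map into the unit sphere of the Hilbert space of square-integrable functions of $\xi$. Its square function is $\bar\Sigma=\mathbb E_\xi\Sigma_\phi$, and part 2 of Lemma 18 gives $\mu_{V_0}(\bar\Sigma)\le5^{|V_0|}$. Apply Jensen's inequality in $\xi$, and then (DV) conditionally on $(W_0,V_0)$:

$$\mathbb E\log\Sigma_\phi(X)\le\mathbb E\log\bar\Sigma(X)\le R+(\log5)\,\mathbb E|J|. \tag{10}$$

Combining (6) with (8)–(10), we conclude that
$$\delta^2\le48\Big(\frac32R+\frac{\log10}2\,\mathbb E|J|\Big)\le72\,\mathcal E.$$

**Step 4: general sample spaces.** Take increasing finite partitions of $\mathcal Z$ that generate its Borel sets, and discard null cells. Let $F_N$ be the conditional expectation of $F$ given the cells of the $n$ coordinates. Then $F_N\to F$ in $L^2(\mathcal D^n)$.

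Replacing $X$ and $Y$ by their cells does not increase $\kappa$. Since both marginals are $\mathcal D^n$, the discretized quantities satisfy $\limsup_N\mathcal E_N\le\mathcal E<k$. Apply Steps 1–3 to the discretized problem.

Lift the resulting retraining by drawing each point from $\mathcal D$ conditioned on its cell. Use one common draw for $S_i$ and $S'_i$ when $i\in J$, and independent draws otherwise. This preserves the symmetry and the cost. Moreover,
$$\big(\mathbb E\|F(S)-F(S')\|^2\big)^{1/2}\le\sqrt{72\,\mathcal E_N}+2\|F-F_N\|_{L^2}.$$
Taking $N$ large proves the lemma. ∎

## Appendix B. Proofs from Section 3.1

*Proof of Lemma 6.* The pair $(\sigma,S_{-\sigma})$ is independent of $(S,J,S')$. Let $\mathbb Q$ be the law obtained by replacing $S_{J^c}$ with fresh draws and leaving $(J,S',\sigma,S_{-\sigma})$ unchanged. By the symmetry of a retraining, the divergence of the true law from $\mathbb Q$ is $\mathrm{cost}-\mathbb E|J|$.

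Under $\mathbb Q$, the vector $\sigma_{J^c}$ is uniform given $(U,J,S')$. Data processing and the chain rule therefore give
$$(n-\mathbb E|J|)\log2-H(\sigma_{J^c}\mid U,J,S')\le\mathrm{cost}-\mathbb E|J|.$$
Since $I(\sigma;J,S'\mid U)\le n\log2-H(\sigma_{J^c}\mid U,J,S')$ and $\log2\le1$, the claim follows. ∎

*Proof of Proposition 7.* We drop the subscript $\epsilon$. Let $x(\sigma)=(x^+,x^-)$ be the vector of the $2n$ losses $x_i^\pm=f_{S_\sigma}(Z_i^\pm)$.

For the first inequality, apply any retraining to $S_\sigma$ and take $\hat x_i=f_{S'}(Z_i^+)$. Lemma 6 bounds the information term by the cost. Each $Z_i^+$ is a training point or a ghost point, and the ghost points are independent of $(S,S')$. So the distortion term is at most $\mathbb E[d+\hat d]$.

For the second inequality, fix $r>2\rho$. Choose nearly optimal approximations $\hat x^+$ and $\hat x^-$ of $x^+$ and $x^-$, conditionally independent given $(U,\sigma)$. They can be chosen measurably in $U$: for every channel from $\sigma$, the objective is uniformly Lipschitz in the finite array of losses, so a piecewise constant choice suffices. By symmetry and subadditivity, $\hat x=(\hat x^+,\hat x^-)$ can be chosen to satisfy
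$$\kappa+\Delta<r,\qquad\text{where }\kappa=I(\sigma;\hat x\mid U),\quad\Delta=\mathbb E\Psi(x(\sigma)-\hat x).$$

**Step 1: redrawing half of the sample.** Split $[n]$ into two blocks, each of size at least $n/3$, and let $B$ be either block. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(U,\sigma_{B^c},\hat x)$. Then $(U,\sigma',\hat x)$ has the same law as $(U,\sigma,\hat x)$.

Let $\mathbb Q$ be the law of $(U,\sigma,\sigma')$ in which $\sigma'_B$ is instead independent and uniform. The divergence of the true law from $\mathbb Q$ is
$$I(\sigma_B;\sigma'_B\mid U,\sigma_{B^c})\le I(\sigma_B;\hat x\mid U,\sigma_{B^c})\le\kappa.$$
Consider the discrepancy on ghost points that neither sample uses:
$$\Lambda=\sum_{i\notin B}\psi\big(f_{S_\sigma}(Z_i^{-\sigma_i})-f_{S_{\sigma'}}(Z_i^{-\sigma_i})\big).$$
By (3), $\mathbb E\Lambda\le4\Delta$. Under $\mathbb Q$, these ghost points are independent draws from $\mathcal D$ given $(S_\sigma,S_{\sigma'})$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
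$$\mathbb E_{\mathbb Q}\exp\big(d(S_\sigma,S_{\sigma'})/6-\Lambda\big)\le1.$$
Now (DV) gives $\mathbb E\,d(S_\sigma,S_{\sigma'})\le6\kappa+24\Delta$.

Join the couplings for the two blocks into a Markov chain $X\to Y_1\to Y$. All three marginals are $\mathcal D^n$. Each reference transition redraws the points of one block with probability $1/2$, so their composition gives $\mathsf N$. By the chain rule, data processing and (3),

$$\mathrm{KL}\big(\mathrm{Law}(X,Y)\|\mathsf N\big)\le2\kappa,\qquad\mathbb E\,d(X,Y)\le24\kappa+96\Delta. \tag{11}$$

**Step 2: redrawing almost all of the sample.** Let $\chi$ be a feature map of the Gaussian kernel, so that $\|\chi(a)-\chi(b)\|^2=2(1-e^{-(a-b)^2/\epsilon^2})$. This lies between $\psi(a-b)$ and $2\psi(a-b)$.

Put $F(s)=\sqrt n\,\chi(f_s(\cdot))$, regarded as an element of the Hilbert-valued space $L^2(\mathcal D)$. Then
$$d(s,s')\le\|F(s)-F(s')\|^2\le2d(s,s').$$
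By (11), Lemma 5 applies with $k=192r$. It gives a retraining with cost at most $192r$ and $\mathbb E\,d(S,S')\le72\cdot192r$.

**Step 3: the training points.** Apply this retraining to $S=S_\sigma$, conditionally independently of $\hat x$. By Lemma 6 and subadditivity, $I(\sigma;\hat x,S'\mid U)\le\kappa+\mathrm{cost}$.

The numbers $a_i^\pm=\psi(\hat x_i^\pm-f_{S'}(Z_i^\pm))$ lie in $[0,1]$ and are functions of $(U,\hat x,S')$. For $a,b\in[0,1]$,
$$\tfrac12\big(e^{(a-3b)/2}+e^{(b-3a)/2}\big)=e^{-(a+b)/2}\cosh(a-b)\le1.$$
Hence (DV) gives
$$\mathbb E\sum_ia_i^{\sigma_i}\le3\,\mathbb E\sum_ia_i^{-\sigma_i}+2(\kappa+\mathrm{cost}).$$
The ghost sample is independent of $(S,S')$, so (3) gives $\mathbb E\sum_ia_i^{-\sigma_i}\le2\Delta+2\,\mathbb E\,d(S,S')$. One more use of (3) yields
$$\mathbb E\,\hat d(S,S')\le2\Delta+2\,\mathbb E\sum_ia_i^{\sigma_i}\le14\Delta+12\,\mathbb E\,d(S,S')+4\kappa+4\,\mathrm{cost}\le Cr.$$
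Thus $K\le Cr$. Let $r$ decrease to $2\rho$. ∎

## Appendix C. The rate–distortion form of the Bernoulli theorem

For a finite set $\mathcal T\subset\mathbb R^m$, let $b(\mathcal T)=\mathbb E\max_{x\in\mathcal T}\langle\tau,x\rangle$, and let $\xi$ be a standard Gaussian vector. Bednorz and Latała (2014, Theorem 1.1) prove that there are sets with $\mathcal T\subseteq\mathcal T_1+\mathcal T_2$ and
$$\sup_{u\in\mathcal T_1}\|u\|_1\le L_0\,b(\mathcal T),\qquad\mathbb E\sup_{v\in\mathcal T_2}\langle\xi,v\rangle\le L_0\,b(\mathcal T),$$
where $L_0$ is universal. Below, the least squares argument follows Zadik (2026) and the passage to prescribed laws follows Liu (2025). The stopped chaining argument is standard (Talagrand, 2021).

*Proof of Lemma 8.*

**Upper bound in terms of the support.** Let $P$ be supported on $\mathcal T$, and fix a decomposition $x=u+v$ for each $x\in\mathcal T$. We may assume that $\mathcal T_2$ is finite. For $t>0$, let $\hat x=\mathbb E[v\mid tv+\xi]$ and $e(t)=\mathbb E\|v-\hat x\|^2$. The I-MMSE identity (Guo et al., 2005) states that $I(v;tv+\xi)=\int_0^ts\,e(s)\,ds$. By (3),
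$$\varphi_P(1/t)\le\int_0^ts\,e(s)\,ds+2t^2e(t)+2\,\mathbb E\Psi_{1/t}(u).$$
Integrating against $dt/t^2$ gives $\int_0^\infty\varphi_P\le3\int_0^\infty e(t)\,dt+4\,\mathbb E\|u\|_1$.

The function $h(t)=\max_{y\in\mathcal T_2}\{\langle\xi,y-v\rangle-t\|y-v\|^2/2\}$ is nonnegative and piecewise linear. Its derivative is $-\|y_t-v\|^2/2$ almost everywhere, where $y_t$ is the maximizer. This maximizer minimizes $\|tv+\xi-ty\|$, so it is a function of $tv+\xi$. Therefore
$$\int_0^\infty e(t)\,dt\le\int_0^\infty\mathbb E\|y_t-v\|^2dt\le2\,\mathbb Eh(0)\le2L_0\,b(\mathcal T),$$
and hence

$$\int_0^\infty\varphi_P(\epsilon)\,d\epsilon\le10L_0\,b(\mathcal T). \tag{12}$$

**Upper bound in terms of the law.** Let $\mathcal T_N\subset\mathbb R^{mN}$ consist of the sequences of $N$ support points of $P$ whose empirical law is within total variation $N^{-1/3}$ of $P$. Then $\eta_N=1-P^{\otimes N}(\mathcal T_N)\to0$. Let $P_N$ be $P^{\otimes N}$ conditioned on $\mathcal T_N$.

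The empirical law of $N$ independent sign vectors converges to the uniform law. Consider their joint empirical law with any member of $\mathcal T_N$. It can be turned into a coupling of the uniform law and $P$ by moving at most the sum of the two marginal errors. Hence $\limsup_Nb(\mathcal T_N)/N\le b(P)$.

Next, for each $\epsilon$,
$$N\varphi_P(\epsilon)\le\varphi_{P^{\otimes N}}(\epsilon)\le\log2+\varphi_{P_N}(\epsilon)+\eta_NNm.$$
The first inequality is superadditivity of mutual information for independent inputs. For the second, use a channel for $P_N$ on $\mathcal T_N$ and output zero elsewhere. Apply (12) to $P_N$, divide by $N$, and use Fatou's lemma. This gives $\int_0^\infty\varphi_P\le10L_0\,b(P)$.

**Lower bound.** Fix a coupling of $x$ and $\tau$, and an integer $M\ge1$. Put $y^{-M}=0$. For $-M<j\le M$, choose $y^j\in[0,1]^m$ nearly optimal for $\varphi_P(2^{-j})$. Take these vectors conditionally independent of each other and of $\tau$ given $x$. Write
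$$k_j=I(x;y^j),\qquad\Delta_j=\mathbb E\Psi_{2^{-j}}(x-y^j).$$
For each coordinate $i$, let $s_i$ be the largest $s\in[-M,M]$ such that $|y_i^j-y_i^{j-1}|\le2^{-j}$ for all $-M<j\le s$. Put $w_i^j=(y_i^j-y_i^{j-1})\mathbf 1[j\le s_i]$, so that
$$x_i=\sum_{j>-M}w_i^j+(x_i-y_i^{s_i}).$$

The vector $w^j$ is a function of $(y^l)_{l\le j}$, so $I(\tau;w^j)\le\sum_{l\le j}k_l$. By (3), $4^j\mathbb E\|w^j\|^2\le2\Delta_j+8\Delta_{j-1}$. Applying (DV) to $2^j\langle\tau,w^j\rangle-4^j\|w^j\|^2/2$ gives

$$\mathbb E\langle\tau,w^j\rangle\le2^{-j}\Big(\sum_{l\le j}k_l+\Delta_j+4\Delta_{j-1}\Big). \tag{13}$$

For the remainder, fix $i$ and write $s=s_i$ and $r_j=|x_i-y_i^j|\le1$. We claim that

$$r_s\le2^{1-M}+32\sum_j2^{-j}\psi_{2^{-j}}(r_j). \tag{14}$$

There are three cases.

- If $r_s\ge2^{1-s}$, choose $l$ with $2^{1-l}\le r_s<2^{2-l}$. Then $1\le l\le s$ and $|y_i^s-y_i^l|\le2^{-l}$, so $r_l\ge2^{-l}$. The $l$-th term of the sum is thus at least $r_s/4$.
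- If $r_s<2^{1-s}$ and $s<M$, then $r_s+r_{s+1}>2^{-s-1}$ by the definition of $s$. One of the terms $s$ and $s+1$ is then at least $2^{-s}/16\ge r_s/32$.
- If $r_s<2^{1-s}$ and $s=M$, the claim is immediate.

Summing (13) over $j$ and (14) over the coordinates, we obtain
$$\mathbb E\langle\tau,x\rangle\le35\sum_{j=-M}^M2^{-j}(k_j+\Delta_j)+m2^{1-M}.$$
The term $j=-M$ of the sum is at most $m2^{-M}$. Since $\varphi_P$ is nonincreasing, $\sum_{j\in\mathbb Z}2^{-j}\varphi_P(2^{-j})\le2\int_0^\infty\varphi_P$. Let the $y^j$ approach optimality, and then let $M\to\infty$. This gives $b(P)\le70\int_0^\infty\varphi_P$. ∎
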